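# Counting Stable Components and Strict Local Minimizers in a Polynomial Family with One Affine Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the monic polynomials of degree $n\ge2$ whose coefficients satisfy one affine constraint. We ask how many connected components the Schur or Hurwitz stable members of this family form. For real coefficients we give an exact count, computable in polynomial time from rational data. It obeys a rule of signs like that of Descartes and never exceeds $\lceil n/2\rceil$. For complex coefficients there are at most $n-1$ components, each containing a polynomial with a single distinct root. We also characterize the strict local minimizers of the root radius and of the root abscissa, and show that in each case there are at most $n-1$. These bounds are attained for every $n\ge2$.

## I. INTRODUCTION

A method that tunes a controller continuously while keeping the closed loop stable cannot leave the connected component in which it starts. So it matters how many components the stable members of a parametrized family have, and which members can be joined.

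For a real line of polynomials of degree $n$, the sharp bound is $\lceil n/2\rceil$ components [GP06], [BMM19]. It is proved by counting crossings of the stability boundary. With many parameters that argument is unavailable, and structured feedback problems can have exponentially many components [FL20].

We study families with $n-1$ parameters, that is, with one affine constraint. They arise, for instance, in static feedback for a controllable single-input system of order $n$ with $n-1$ independent outputs. Chen [Che79] determined when such a real family has a stable member. Blondel, Gürbüzbalaban, Megretski and Overton [BGMO12] solved the global root radius and root abscissa problems for real and complex coefficients. These results say when a sublevel set is nonempty, but not whether it is connected. Remarks 5 and 12 of [BGMO12] also list candidates for local minimizers, of order $n^2$ for the real radius problem, without deciding which ones qualify.

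For real coefficients, Theorem 1 counts the components of every open sublevel set of the radius, using the signs in a triangular table of univariate polynomials. Corollary 4 derives the rule of signs and the bound $\lceil n/2\rceil$. Thus a hyperplane, although it has dimension $n-1$, cuts the stability region in no more pieces than a line can. Theorem 6 gives the bound $n-1$ for complex coefficients, and Theorem 7 finds all strict local minimizers. Theorems 8 and 9 are the corresponding results for the abscissa.

The closest earlier work that we know is the following. Nikolov, Pflug and Zwonek [NPZ08] proved that complex lines meet the Schur region in contractible or empty sets when $n=2$, and can meet it in disconnected sets when $n\ge3$. Debus, Riener and Schabert [DRS24] showed that local extreme points of affine slices of the closed stability region have few distinct roots; Lemma 2 adapts their argument. Basu and Perrucci [BP22] bounded by $2^{d-1}$ the number of components of a multiaffine hypersurface of degree $d$ in all of $\mathbb R^n$. Our constraint is multiaffine in the roots, but its degree can be $n$ and the roots are confined to a region.

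Sections II and III treat discrete and continuous time. Section IV shows that the bounds are sharp and gives other examples, and Section V discusses several constraints.

## II. DISCRETE-TIME STABILITY

Throughout, $n\ge2$ and
$$P=\Big\{z^n+a_1z^{n-1}+\dots+a_n \;\Big|\; B_0+\sum_{j=1}^nB_ja_j=0\Big\},$$
where $B_1,\dots,B_n$ are not all zero. In the *real case* the $a_j$ and $B_j$ are real, and in the *complex case* they are complex. Put
$$\Lambda(a_0z^n+\dots+a_n)=\sum_{j=0}^nB_ja_j,\qquad H(\gamma)=\Lambda\big((z-\gamma)^n\big).$$
The degree of $H$ is between $1$ and $n$, and every polynomial of such a degree arises from some constraint. For $r\ne0$, define the nonzero vector $b(r)$ by
$$b_i(r)=\Lambda\big((z-r)^i(z+r)^{n-i}\big),\qquad 0\le i\le n.$$
The root radius $\rho(p)$ is the largest modulus of a root of $p$. We write $\mathbf i=\sqrt{-1}$. The sets we consider are semialgebraic, so their components are finite in number, relatively open and path connected.

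For a nonzero real vector $b=(b_0,\dots,b_n)$, form the table
$$g_{i,0}(x)=b_i,\qquad g_{i,m}(x)=x\,g_{i,m-1}(x)+g_{i+2,m-1}(x),\qquad i+2m\le n. \tag{1}$$
This is de Casteljau's recurrence, run separately on the even and odd indices. For $x>0$, let $\Gamma(x)$ be the undirected graph whose nodes are the pairs $(i,m)$ with $g_{i,m}(x)\neq0$. Join $(i,m)$ to each of
$$(i,m-1),\qquad(i+2,m-1),\qquad(i+1,m)$$
that is a node whose entry has the same sign.

Let $\sim$ be the smallest equivalence relation on $\{i\mid b_i\ne0\}$ such that $i\sim j$ whenever $(i,0)$ and $(j,0)$ are connected in some $\Gamma(x)$. Let $N(b)$ be its number of classes.

*Theorem 1:* In the real case, for every $r>0$, the set $\{p\in P\mid\rho(p)<r\}$ has exactly $N(b(r))-1$ connected components.

We begin with a change of coordinates. Let $\Omega$ be the set of polynomials $f=\sum_{i=0}^nf_is^i$ with $f(1)=1$ and no root in $\operatorname{Re}s>0$. Let $\Omega^\circ$ consist of those that have degree $n$ and all roots in $\operatorname{Re}s<0$. Coefficients are real or complex according to the case. The affine bijection
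$$f\mapsto p(z)=\sum_{i=0}^n f_i\,(z-r)^i(z+r)^{n-i} \tag{2}$$
takes $\Omega$ and $\Omega^\circ$ to the monic polynomials with $\rho\le|r|$ and $\rho<|r|$, respectively. In particular, $\Omega$ is compact. With $b=b(r)$, the constraint becomes
$$Lf:=\sum_{i=0}^n b_if_i=0 .$$

For $0\le t\le1$, put
$$T_tf(s)=\Big(\frac{1+ts}{1+t}\Big)^nf\Big(\frac{s+t}{1+ts}\Big).$$
For $t>0$, the argument of $f$ lies in the open right half-plane whenever $\operatorname{Re}s\ge0$ or $s=\infty$. Hence $T_t\Omega\subset\Omega^\circ$. Since $T_0$ is the identity and $T_1$ is constant, we recover the known fact that $\Omega^\circ$ is contractible [FM78].

Until Theorem 6, coefficients are real. Members of $\Omega$ then have nonnegative coefficients, and we identify each with its positive multiples. We need three observations.

First, $g_{i,m}(x)=L\big(s^i(s^2+x)^m\big)$. The polynomials at the ends of an edge of $\Gamma(x)$ are joined by a segment in $\Omega$, because only a factor of degree at most two with nonnegative coefficients changes. On this segment $L$ has constant sign.

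Second, let $f_e$ and $f_o$ be the even and odd parts of $f\in\Omega$. Then every nonzero combination of $f_e$ and $f_o$ with nonnegative weights is in $\Omega$. Indeed, $|f(-s)/f(s)|\le1$ for $\operatorname{Re}s>0$. By the maximum principle, $f(s)+\tau f(-s)$ with $-1\le\tau\le1$ has no root there unless it vanishes identically.

Third, an even or odd member of $\Omega$ has all its roots on the imaginary axis. So for $a+2m\le n$, the members of $\Omega$ in the span of $s^a,s^{a+2},\dots,s^{a+2m}$ form the set
$$Z_{a,m}=\Big\{s^a\prod_{j=1}^m(1-t_j+t_js^2)\;\Big|\;0\le t_1\le\dots\le t_m\le1\Big\}.$$
This parametrization is a continuous bijection between compact sets, so the $t_j$ depend continuously on the polynomial.

*Lemma 2:* Let $Z$ be $\Omega$ or some $Z_{a,m}$, and let $\ell_1,\ell_2$ be real linear functionals. Every component of $\{f\in Z\mid \ell_1f>0,\ \ell_2f>0\}$ contains a polynomial
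$$s^i(s^2+x)^k\qquad\text{or}\qquad s^i(s^2+x)^k(s+y),\qquad x,y>0.$$
The second form occurs only if $Z=\Omega$.

*Proof:* The function $\min(\ell_1,\ell_2)$ attains its maximum on the component, since its superlevel sets at positive levels are compact. Let $f$ be a maximizer of largest Euclidean norm.

Suppose that $Z$ contains a neighborhood of $f$ in some two-dimensional affine plane. This plane has a direction $v\ne0$ with $\ell_1v=\ell_2v$, and maximality forces this common value to be zero. Then $f\pm\epsilon v$ are maximizers for small $\epsilon$, and one has larger norm than $f$. So there is no such plane.

If $f$ had two or more roots in $\operatorname{Re}s<0$, counted with multiplicity, it would have a quadratic factor with positive coefficients. Varying this factor, with its value at $1$ fixed, would give such a plane. If $f$ had factors $s^2+x$ and $s^2+x'$ with $0<x<x'$, we could likewise vary their product among even quartics. Only the stated forms remain, and the second is neither even nor odd. ■

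The main step is to find the components on the two sides of the hyperplane.

*Lemma 3:* Every component of $U=\{f\in\Omega\mid Lf\ne0\}$ contains a monomial. Monomials $s^i,s^j\in U$ lie in the same component if and only if $i\sim j$.

*Proof:* The first observation gives the "if" part. Call $Z\subset\Omega$ *good* if every component of $Z\cap U$ contains a monomial and all monomials in one component have equivalent exponents. Each $f\in Z\cap U$ then has a *label*, the class of these exponents. We must show that $\Omega$ is good.

By (1), every node $(i,k)$ of $\Gamma(x)$ with $k>0$ is adjacent to $(i,k-1)$ or $(i+2,k-1)$. Descending in this way gives a path in $U$ from $s^i(s^2+x)^k$ to a monomial. This path stays in every $Z_{a,m}$ that contains its starting point. Consequently:

(∗) If two nodes are connected in $\Gamma(x)$, their polynomials have the same label, in whichever good sets $Z_{a,m}$ the two labels are computed.

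We show by induction on $m$ that every $Z_{a,m}$ is good. The case $m=0$ is trivial. For $f\in Z_{a,m}$, write
$$f=(1-t_m)u+t_ms^2u,$$
where $u\in Z_{a,m-1}$ depends continuously on $f$ and $s^2u\in Z_{a+2,m-1}$. Suppose $Lf>0$; the other sign is treated identically. Then $L$ is positive at one or both of $u$ and $s^2u$, and $f$ is joined to any such endpoint by a segment in $Z_{a,m}\cap U$. Hence its component contains a monomial. Assign to $f$ the label of such an endpoint.

We must check that the two labels agree when both endpoints qualify. Apply Lemma 2 to $Z_{a,m-1}$ with $\ell_1u=Lu$ and $\ell_2u=L(s^2u)$. It shows that $u$ can be moved to some $s^i(s^2+x)^k$ without changing either label. There $g_{i,k}(x)$ and $g_{i+2,k}(x)$ are positive. By (1), both nodes are adjacent to $(i,k+1)$, so the labels agree by (∗).

The assignment is locally constant, because an endpoint at which $L>0$ keeps this property when $f$ is perturbed. A monomial equals one of its endpoints, so it receives its own class. Therefore $Z_{a,m}$ is good.

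Finally, let $f\in\Omega$ with $Lf>0$. At least one of $Lf_e$ and $Lf_o$ is positive. By the second observation, $f$ is joined in $U$ to the corresponding part, which lies in $Z_{0,\lfloor n/2\rfloor}$ or $Z_{1,\lfloor(n-1)/2\rfloor}$. Assign to $f$ the label of that part.

If both parts qualify, apply Lemma 2 to $\Omega$ with $\ell_1f=Lf_e$ and $\ell_2f=Lf_o$. Both parts stay nonzero, so $f$ can be moved to some $s^i(s^2+x)^k(s+y)$ without changing either label. The parts of this polynomial correspond to the adjacent nodes $(i,k)$ and $(i+1,k)$, so the labels agree. Again the assignment is locally constant and gives each monomial its own class. Hence $\Omega$ is good. ■

We can now prove Theorem 1.

*Proof:* By Lemma 3, $U$ has $N(b)$ components. So does $U\cap\Omega^\circ$, because $T_t$ with small $t$ deforms any compact subset of $U$, within $U$, into $\Omega^\circ$.

Let $X=\Omega^\circ\cap\ker L$ and $A_\pm=\{f\in\Omega^\circ\mid\pm Lf\ge0\}$. The sets $A_\pm$ are manifolds with common boundary $X$, possibly empty. Their components correspond to those of their interiors, so together they have $N(b)$ components. Since $\Omega^\circ$ is contractible, the Mayer–Vietoris sequence in homology ends with
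$$0\to \mathsf H_0(X)\to \mathsf H_0(A_+)\oplus \mathsf H_0(A_-)\to \mathbb Z\to0 . \tag{3}$$
Thus $X$ has $N(b)-1$ components. ■

Let $V(b)$ be the number of sign changes in $b$, ignoring zeros.

*Corollary 4:* In the real case, the number of components of $\{p\in P\mid\rho(p)<r\}$ is at most
$$\min\{V(b(r)),\ \lceil n/2\rceil\}.$$
For rational $B_j$ and $r$, the exact number can be computed in time polynomial in $n$ and the bit length of the data.

*Proof:* We first show:

(†) If $j<k$, $b_jb_k>0$, and $b_l=0$ for $j<l<k-1$, then $j\sim k$.

Assume $b_j,b_k>0$. If $k-j=2m$, the path $s^j(s^2+x)^m$, $0\le x\le\infty$, joins $s^k$ to $s^j$ in $U$. If $k-j=2m+1$, then $g_{j+1,m}(x)=b_k$ for all $x$, and $g_{j,m}(x)>0$ for all large $x$. Follow $s^{j+1}(s^2+x)^m$ from $x=0$ to a large $x$, cross the edge to $s^j(s^2+x)^m$, and let $x\to\infty$. In both cases Lemma 3 gives (†).

By (†), successive nonzero entries of equal sign have equivalent indices, so $N(b)\le V(b)+1$.

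Let $m_1<\dots<m_N$ be the least elements of the classes. Suppose $m_{l+1}=m_l+1$ for some $l\ge2$, and let $j$ be the largest index below $m_l$ with $b_j\neq0$. By (†), the entries at $j$, $m_l$ and $m_l+1$ alternate in sign. But then (†) gives $j\sim m_{l+1}$, a contradiction. Hence $n\ge m_N\ge2N-3$, which gives $N-1\le\lceil n/2\rceil$.

The nonzero polynomials $g_{i,m}$ have polynomial bit length and $O(n^3)$ positive roots in total. These roots divide $(0,\infty)$ into open intervals on which $\Gamma(x)$ is constant. At a root, $\Gamma(x)$ is a subgraph of the neighboring graphs. So one rational $x$ from each interval suffices, and real root isolation supplies these points in polynomial time [BPR06, Ch. 10]. ■

Theorem 1 contains the known criterion that the set is nonempty exactly when $V(b(r))\ge1$ [Che79]. If $V(b(r))=1$, the set is also connected.

*Remark 5:* The proof also decides whether two given members can be joined. To label $f\in U$, pass to an even or odd part on which $L$ has the same sign. Then replace the factors $1-t_j+t_js^2$ one at a time by $1$ or $s^2$, keeping that sign, until a monomial remains. For a point of $X$, label the two ends of a short segment in $\Omega^\circ$ that crosses $X$ there. By injectivity in (3), two points of $X$ lie in the same component if and only if they give the same pair of labels.

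A complex hyperplane does not separate space, so the complex case needs a different argument. It is given in Appendix A.

*Theorem 6:* In the complex case, every component of $\{p\in P\mid\rho(p)<r\}$ contains a polynomial $(z-\gamma)^n$ that minimizes $\rho$ on that component. There are at most $n-1$ components.

The first assertion strengthens both the Grace–Walsh–Szegő theorem for a disc [Mar66] and [BGMO12, Theorem 6], which provide such a polynomial somewhere in the set.

A polynomial $p\in P$ is a *strict local minimizer* of $\rho$ if $\rho(q)>\rho(p)$ for all other $q\in P$ near $p$. The next theorem is proved in Appendix B.

*Theorem 7:* The polynomial $z^n$ is a strict local minimizer of $\rho$ if it belongs to $P$. The others are exactly the following.

1. In the real case: the polynomials $(z-r)^i(z+r)^{n-i}$ with $r>0$ such that $b_i(r)=0$ and the entries $b_j(r)$ with $0<|j-i|\le2$, $0\le j\le n$, are nonzero and of one sign.
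2. In the complex case: the polynomials $(z-\gamma)^n$ such that $\gamma\ne0$ is a simple root of $H$ and $\operatorname{Re}\big(\gamma H''(\gamma)/H'(\gamma)\big)<n-1$.

In either case there are at most $n-1$ strict local minimizers in total.

## III. CONTINUOUS-TIME STABILITY

The root abscissa $\alpha(p)$ is the largest real part of a root of $p$. Define
$$c_i(\zeta)=\Lambda\big((z-\zeta)^i\big),\qquad0\le i\le n,$$
so that $c(0)=(B_n,\dots,B_0)$. The map
$$p\mapsto f(s)=p(s+\zeta)/p(1+\zeta) \tag{4}$$
is a homeomorphism from the monic polynomials with $\alpha\le\operatorname{Re}\zeta$ onto the members of $\Omega$ of degree $n$. It takes those with $\alpha<\operatorname{Re}\zeta$ onto $\Omega^\circ$, and turns the constraint into $Lf=0$ with $b=c(\zeta)$.

*Theorem 8:* Let $\zeta\in\mathbb R$ and $S=\{p\in P\mid\alpha(p)<\zeta\}$.

1. In the real case, $S$ has exactly $N(c(\zeta))-1$ components. This number is at most $\min\{V(c(\zeta)),\lceil n/2\rceil\}$, and it is computable in polynomial time from rational data.
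2. In the complex case, $S$ has at most $n-1$ components, and each contains a polynomial $(z-\gamma)^n$.

*Proof:* The proofs of Theorem 1 and Corollary 4 apply to $\Omega^\circ\cap\ker L$ for every nonzero real $b$, which gives part 1. For part 2, assume $S$ is nonempty and compose (4) with (2) for $r=1$. This maps $S$ homeomorphically onto the Schur stable part of a family with one affine constraint, and preserves the number of distinct roots. Apply Theorem 6. ■

In particular, *the real Hurwitz stable members of $P$ form no more components than there are sign changes in $B_0,\dots,B_n$.*

*Theorem 9:* In both the real and the complex case, the strict local minimizers of $\alpha$ on $P$ are exactly the polynomials $(z-\gamma)^n\in P$ with
$$H'(\gamma)\ne0,\qquad\operatorname{Re}\big(H''(\gamma)/H'(\gamma)\big)<0 .$$
There are at most $n-1$ of them.

The proof is in Appendix B. Local optimality of $(z-\gamma)^n$ was established for particular families in [BHLO06] and [HO06] by nonsmooth analysis. Theorem 9 also shows that no other kind of strict local minimizer exists.

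## IV. EXAMPLES

**Example 1.** The bound $\lceil n/2\rceil$ is attained by the real constraint $\operatorname{Re}p(\mathbf i)=\operatorname{Im}p(\mathbf i)$. For a Hurwitz polynomial with roots $z_j$, let $\theta(p)=\sum_j\arg(\mathbf i-z_j)$, with each argument in $(-\pi/2,\pi/2)$. This function is continuous, and the constraint says that $\theta\in\pi/4+\pi\mathbb Z$. On the polynomials $(z+y)^n$ with $y>0$, it takes every value in $(0,n\pi/2)$. Exactly $\lceil n/2\rceil$ of these values satisfy the constraint, and different values belong to different components. The maps (4) and (2) transfer the example to discrete time.

**Example 2.** The complex bound $n-1$ is attained by fixing one coefficient. The constraint $a_{n-1}=(-1)^{n-1}n$ has $H(\gamma)=\gamma^{n-1}-1$, up to a factor. At each root, $\gamma H''/H'=n-2$. By Theorem 7, the compact set $\{p\in P\mid\rho(p)\le1\}$ has $n-1$ isolated points.

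For $r$ slightly larger than $1$, these points lie in different components of $\{p\in P\mid\rho(p)<r\}$. Otherwise two of them would share a component of $\{p\in P\mid\rho(p)\le r\}$ for every $r>1$. The intersection of these nested compact connected sets would be connected, contradicting isolation. Scaling gives an example with $r=1$, and (2) and (4) give one in continuous time. For $n=3$, a plane of this kind contains the line used in [NPZ08].

**Example 3.** One constraint attains all four bounds in Theorems 7 and 9. Let $H$ have the roots $\gamma_j=1-\epsilon^j$, $1\le j\le n$, with $\epsilon>0$ small. For $i<n$,
$$\frac{H''(\gamma_i)}{H'(\gamma_i)}=\sum_{j\ne i}\frac2{\epsilon^j-\epsilon^i}=-2(n-i)\epsilon^{-i}\big(1+O(\epsilon)\big)<0 .$$
Since $\gamma_i>0$, each of these $n-1$ roots gives a strict local minimizer of both $\rho$ and $\alpha$, with real or complex coefficients.

**Example 4.** Signs alone do not determine the count. The real Hurwitz cubics in $P$ form a disconnected set if and only if
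$$B_0B_1<0\qquad\text{and}\qquad B_1B_2\ge B_0B_3>0 .$$
To see this, take $b=c(0)$. By (†), three classes can occur only if $b_0,b_3$ have one sign, say positive, and $b_1,b_2\le0$. Then $0\sim3$ exactly when $xb_0+b_2$ and $xb_1+b_3$ are both positive for some $x>0$. This happens exactly when $b_1b_2<b_0b_3$.

**Example 5.** The two-mass-spring family in [BGMO12, Example 2] has the constraint $2a_1-a_3=0$. The output feedback family in [BGMO12, Example 8] has the constraint $13+5a_1+a_2-a_3=0$. Each has one sign change. So in both families, any two stabilizing controllers are joined by a path of stabilizing controllers.

**Example 6.** A real component need not be contractible. Let $n=4k$ with $k\ge2$. Write the even part of $p$ as $E(-z^2)$, and impose $E(1)+\dots+E(k)=\delta>0$. If $p$ is Hurwitz, the monic polynomial $E$ has roots $0<x_1<\dots<x_{2k}$ by the Hermite–Biehler theorem. The vector
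$$\psi(p)=\big(\tfrac12(x_{2j-1}+x_{2j})-j\big)_{j=1}^k$$
is never zero, since otherwise every $E(j)$ would be negative.

Now take $E(x)=\prod_j\big((x-y_j)^2-\epsilon^2\big)$. When $\epsilon=0$, the sum $\sum_jE(j)$ has a nondegenerate minimum $0$ at $y^*=(1,\dots,k)$. For small $\delta$, and then small $\epsilon>0$, the constraint therefore holds on a topological sphere around $y^*$.

Put $e(z)=E(-z^2)$. Its roots are simple and imaginary, and $\operatorname{Re}(e'/e)\ge0$ at all other points of $\operatorname{Re}z\ge0$. So $p=e+e'$ is Hurwitz. Since $\psi(p)=y-y^*$, this $(k-1)$-sphere cannot be contracted within the stable part of $P$.

## V. CONCLUDING REMARKS

With a fixed number $\kappa$ of real constraints, the number of stable components remains polynomial in $n$, but it need not be linear.

For a lower bound, impose $\operatorname{Im}p(\mathbf il)=0$ for $l=1,\dots,\kappa$. By the Hermite–Biehler theorem, the odd part of a Hurwitz polynomial has $\lfloor(n-1)/2\rfloor$ simple roots on the positive imaginary axis, and these can be placed arbitrarily. The ranks of the prescribed roots among them are locally constant. This gives at least $\binom{\lfloor(n-1)/2\rfloor}{\kappa}$ components.

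For an upper bound, work in discrete time and choose $r<1$ so that every component meets $\{\rho\le r\}$. In the coordinates (2), take a point of largest norm in each component of this closed slice. As in [DRS24] and Lemma 2, it has at most $\kappa$ roots in $\operatorname{Re}s<0$ and at most $\kappa$ distinct factors $s^2+x$ with $x>0$; otherwise it would be the midpoint of a feasible segment. There are $O(n^{\kappa+1})$ possible patterns of multiplicities. Write the nonleading coefficients of the linear and quadratic factors as squares. Each pattern then gives a real algebraic set in at most $2\kappa$ variables, defined by equations of degree at most $2n$. Such a set has at most $2n(4n-1)^{2\kappa-1}$ components [Mil64], so the total is $O(n^{3\kappa+1})$.

We do not know the correct exponent for $\kappa\ge2$. Nor do we have an exact count for one complex constraint. By Theorem 6, that amounts to deciding which roots of $H$ give polynomials in the same component.

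## APPENDIX A
## PROOF OF THEOREM 6

Let $F(z_1,\dots,z_n)=\Lambda\big(\prod_j(z-z_j)\big)$. This function is symmetric and affine in each variable. The next two lemmas adapt the perturbation and shortest-arc arguments of [BGMO12] so that they stay within one component.

*Lemma 10:* Let $p\in P$ have roots with $|z_1|<r$ and $|z_j|\le r$ for all $j$. If $\partial F/\partial z_1\ne0$ there, then there is a path in $P$ starting at $p$ on which $\rho<r$ at all later points.

*Proof:* Multiply $z_2,\dots,z_n$ by $1-t$ and solve $F=0$ for $z_1$. The solution is continuous for small $t\ge0$. ■

*Lemma 11:* In the complex case, let $C$ be a component of $\{p\in P\mid\rho(p)<R\}$ or of $\{p\in P\mid\rho(p)\le R\}$. Then $\rho$ attains its minimum on $C$ at a polynomial $(z-\gamma)^n$.

*Proof:* The minimum $r$ is attained by compactness, and we may assume $r>0$. If a minimizer has a root with $|z_1|<r$, then $\partial F/\partial z_1=0$ by Lemma 10. This root can therefore be moved to the circle $\Sigma=\{|z|=r\}$ with the others fixed. So some minimizer has all its roots on $\Sigma$.

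Choose a minimizer and a closed arc $J\subset\Sigma$ containing its roots so that $J$ is as short as possible. Subject to this, make the number of roots at the endpoints, counted with multiplicity, as small as possible. Suppose $J$ is not a point. Then its endpoints $u\neq v$ are roots. Fix the other $n-2$ roots and replace these two by $u',v'$. The constraint reads
$$d_0+d_1(u'+v')+d_2u'v'=0 .$$
If $d_1+d_2v=0$ or $d_1+d_2u=0$, one of the two roots can be moved alone into the interior of $J$, a contradiction. Hence
$$d_1^2-d_0d_2=(d_1+d_2u)(d_1+d_2v)\ne0,$$
and the constraint says $v'=\varphi(u')$ for a Möbius map $\varphi$ that exchanges $u$ and $v$.

For $u'$ near $u$ with $|u'|\le r$, we have $|\varphi(u')|\ge r$. Otherwise the perturbed polynomial would lie in $C$, which is open in the sublevel set, and Lemma 10 would reduce $\rho$ below $r$ within $C$. So the circle or line $\varphi(\Sigma)$ has the same tangent as $\Sigma$ at $v$. It also passes through $u$, and therefore equals $\Sigma$.

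The same inequality shows that $\varphi$ maps the inside of $\Sigma$ to the outside, so it reverses the orientation of $\Sigma$. Moving $u'$ from $u$ into $J$ thus moves $v'$ from $v$ into $J$. This again reduces the number of roots at the endpoints. Hence $J$ is a point. ■

If $H$ has $n$ distinct roots $\gamma_1,\dots,\gamma_n$, then
$$\frac{H''(\gamma_1)}{H'(\gamma_1)}=\sum_{j>1}\frac2{\gamma_1-\gamma_j},\qquad
\operatorname{Re}\frac{\gamma_1H''(\gamma_1)}{H'(\gamma_1)}-(n-1)=\sum_{j>1}\frac{|\gamma_1|^2-|\gamma_j|^2}{|\gamma_1-\gamma_j|^2}. \tag{5}$$
We use these identities to finish the proof of Theorem 6.

*Proof:* Lemma 11 gives the first assertion and shows that there are at most $n$ components. Suppose there are $n$. Then $H$ has $n$ distinct roots in $|z|<r$, and the polynomials $(z-\gamma_j)^n$ lie in different components.

Choose a point near $0$ from which exactly one root, say $\gamma=\gamma_1$, is farthest. Take it so near $0$ that the closed disc centered there with $\gamma$ on its boundary lies in $|z|<r$. Translate this point to the origin. All polynomials below have their roots in this disc.

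By (5), the number $\sigma=\gamma H''(\gamma)/\big((n-1)H'(\gamma)\big)$ satisfies $\operatorname{Re}\sigma>1$. We have
$$\Lambda\big((z-\gamma)^{n-2}(z-\gamma+\xi)(z-\gamma+\eta)\big)=-\frac{(\xi+\eta)H'(\gamma)}n+\frac{\xi\eta H''(\gamma)}{n(n-1)} .$$
This vanishes if $\gamma/\xi=\sigma/2+\mathbf it$ and $\gamma/\eta=\sigma/2-\mathbf it$ with $t$ real. Both quotients have real part greater than $1/2$, so $|\gamma-\xi|$ and $|\gamma-\eta|$ are less than $|\gamma|$.

As $t\to\infty$, this path in $P$ tends to $(z-\gamma)^n$, where $\partial F/\partial z_1=H'(\gamma)/n\ne0$. So Lemma 10 applies for large $t$, and continues the path to a polynomial with $\rho<|\gamma|$. Lemma 11 with $R=|\gamma|$ joins that polynomial to some $(z-\gamma_j)^n$ with $j\ne1$, a contradiction. ■

## APPENDIX B
## PROOFS OF THEOREMS 7 AND 9

A strict local minimizer is the same as an isolated point of the closed sublevel set at its own value. We therefore study the isolated points of $K=\Omega\cap\ker L$.

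*Lemma 12:*

(a) In the real case, the isolated points of $K$ are exactly the monomials $s^i$ such that $b_i=0$ and the entries $b_j$ with $0<|j-i|\le2$, $0\le j\le n$, are nonzero and of one sign.

(b) In the complex case, $s^n$ is an isolated point of $K$ if and only if $b_n=0$, $b_{n-1}\ne0$, and $\beta=b_{n-2}/b_{n-1}$ has positive real part.

*Proof:* (a) No point of $K\cap\Omega^\circ$ is isolated, since $n\ge2$. Suppose $f\in K\setminus\Omega^\circ$ is not a monomial. It has a real irreducible factor with positive constant term. Varying this term shows that $f$ is interior to a segment in $\Omega$. If $L$ vanishes on the segment, $f$ is not isolated. Otherwise $L$ changes sign on arbitrarily short subsegments through $f$. Applying $T_t$ with small $t>0$ then gives points of $K\cap\Omega^\circ$ arbitrarily near $f$.

Let $s^i\in K$ be isolated, and let $i,j,k$ be three consecutive indices in any order. Every combination $s^i+\lambda s^j+\mu s^k$ with $\lambda,\mu\ge0$ is in $\Omega$. Isolation therefore forces $b_jb_k>0$, which gives the stated condition.

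Conversely, assume the condition, with positive signs. A member of $\Omega$ near $s^i$ has $i$ small roots, and its other roots are large. It is thus a positive multiple of
$$s^i\prod_l\big(1+\lambda_ls^{\pm1}+\mu_ls^{\pm2}\big),$$
with at most $n$ factors and small $\lambda_l,\mu_l\ge0$. Put $\delta=\sum_l(\lambda_l+\mu_l)$. The value of $L$ on this product is at least $c\delta-O(\delta^2)$ for a constant $c>0$. So $s^i$ is isolated.

(b) Let $b_n=0$. If $b_{n-1}=0$, then $s^{n-1}(s+y)\in K$ for all $y>0$. If $\operatorname{Re}\beta\le0$, take $1/w_{1,2}=-\beta/2\pm\mathbf it$ with $t\to\infty$. The polynomials $s^{n-2}(s+w_1)(s+w_2)$, once normalized, lie in $K$ and tend to $s^n$.

Now let $\operatorname{Re}\beta>0$. A member of $K$ near $s^n$ is a multiple of $\prod_j(s+w_j)$, with $w$ small and $\operatorname{Re}w_j\ge0$. In terms of the elementary symmetric functions of $w$, the constraint gives
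$$e_1+\beta e_2=O(\|w\|^3).$$
Thus $e_1=O(\|w\|^2)$, and so each $\operatorname{Re}w_j=O(\|w\|^2)$. It follows that
$$2e_2=e_1^2-\sum_jw_j^2=\|w\|^2+O(\|w\|^3).$$
Taking real parts in the constraint gives $\operatorname{Re}\beta\,\|w\|^2\le O(\|w\|^3)$. Hence $w=0$. ■

We now prove Theorem 7.

*Proof:* The assertion about $z^n$ is clear. In the complex case, an isolated point of a closed sublevel set is a component, so by Lemma 11 it has the form $(z-\gamma)^n$. For $\gamma\ne0$, use (2) with $r=\gamma$. Then
$$b_{n-1}=-\frac{2\gamma H'(\gamma)}n,\qquad b_{n-2}=-\frac{4\gamma H'(\gamma)}n+\frac{4\gamma^2H''(\gamma)}{n(n-1)},$$
and Lemma 12(b) gives the stated test. If $H$ has $n$ distinct roots, one of largest modulus fails the test by (5). So there are at most $n-1$ strict local minimizers.

In the real case, the characterization is Lemma 12(a). For the count, note that
$$H\big((2t-1)r\big)=\sum_i\binom ni t^i(1-t)^{n-i}b_i(r).$$
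Thus $b(r)$ lists the Bernstein coefficients of $H$ on $[-r,r]$. Passing to a subinterval does not increase the number of sign changes in these coefficients [BPR06, Sec. 10.2]. Hence $V(b(r))$ is nondecreasing for $r>0$.

Differentiating $b_i(r)$ and using $2r=(z+r)-(z-r)$ gives
$$2r\,b_i'(r)=n\,b_i(r)-i\,b_{i-1}(r)-(n-i)\,b_{i+1}(r).$$
At a strict local minimizer of radius $r$, the entry $b_i(r)$ vanishes and its neighbors are nonzero and of one sign. Just beyond $r$, the entry $b_i$ therefore has the opposite sign. So $V$ increases beyond $r$ by at least one for each such minimizer with $i\in\{0,n\}$, plus two for each with $0<i<n$.

If $z^n\in P$, then $\sum_i\binom nib_i(r)=0$, so $V(b(r))\ge1$ already for arbitrarily small $r$. Let $n_1$ and $n_2$ count the strict local minimizers with one and two distinct roots. Since $V\le n$, we obtain
$$n_1+2n_2\le n .$$
A total of $n$ would force $n_1=n$. Then $H$ would have $n$ distinct real roots, all giving strict local minimizers. But for $s^n$ and real $b$, the two tests in Lemma 12 coincide, so a root of largest modulus is again excluded by (5). ■

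Finally we prove Theorem 9.

*Proof:* Let $p$ be a strict local minimizer, and use (4) with $\zeta=\alpha(p)$. The polynomials of degree $n$ form an open subset of $\Omega$, so the image of $p$ is isolated in $K$. In the real case, Lemma 12(a) shows that $p=(z-\gamma)^n$. In the complex case, Lemma 11, applied through (2), gives the same conclusion.

For any $(z-\gamma)^n\in P$, now use (4) with $\zeta=\gamma$. Then
$$b_{n-1}=-\frac{H'(\gamma)}n,\qquad b_{n-2}=\frac{H''(\gamma)}{n(n-1)},$$
and Lemma 12 gives the stated test in both cases. If $H$ has $n$ distinct roots, one of largest real part fails the test by the first identity in (5). ■
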